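# Unavoidable Harm: The Exact Price of Preventing Reward Hacking with Correlated Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a proxy reward is $r$-correlated with the true reward under a reference policy, regularizing the $\chi^2$ divergence between occupancy measures prevents reward hacking. This guarantee concerns the average user. We ask whether obtaining it requires treating some users worse than the reference policy does, even according to the proxy. We show that it can, and we determine the worst case exactly. With discount $\gamma$ and a fully controllable proxy, harm can always be avoided if and only if $r\ge\gamma/(2-\gamma)$. Below this threshold, the least harm per unit of gain that can be guaranteed is $(\sqrt\kappa-1)^2/(4\sqrt\kappa)$, where $\kappa=\frac{1-r}{(1+r)(1-\gamma)}$. The same threshold decides whether action distribution regularization can always be tuned to improve the true reward. The optimum is attained by subtracting a multiple of the state occupancy divergence from the state-action divergence. This regularizer also limits harm under the unknown true reward, with a constant within $0.21$ of the best possible. Finally, for effective horizon $H$, worst-case harm per unit of gain has order $\sqrt H$ under state-action $\chi^2$ regularization, has order $H$ under state-action KL regularization, and is unbounded under state-only regularization.

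## 1 Introduction

A policy trained on an imperfect reward can end up worse than the policy it was meant to replace. Laidlaw et al. (2025) study this problem for proxies that correlate with the true reward under a reference policy. They prove that a $\chi^2$ penalty on the *occupancy measure* (OM) prevents it. Their method, ORPO, also outperforms the usual penalties on *action distributions* (AD) in experiments.

However, an occupancy measure pools all episodes, so changes in different episodes can cancel. Imagine a policy that treats a population of patients. Curing more patients of one type makes healthy states more common, and the regularizer charges for this. The policy can recover much of the charge by curing fewer patients of another type. It may do so even when the proxy says that both types benefit from treatment.

Could a better algorithm prevent reward hacking without this behavior? We find that in general it cannot. In a four-state environment, every policy that improves the proxy without reward hacking must knowingly harm one type of patient. AD regularization never harms anyone according to the proxy, so in that environment it fails to improve the true reward for every divergence and every coefficient.

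We make three contributions:

1. We determine the minimax ratio of harm to gain among policies that avoid reward hacking (Theorem 4.2). This gives a sharp threshold for AD regularization (Corollary 4.3).
2. We give a family of regularizers that attains this ratio (Theorem 5.1) and nearly optimally limits harm under the true reward (Theorem 5.2).
3. We compare the worst-case harm of all six regularizers tested by Laidlaw et al. (Theorem 6.1).

## 2 Related Work

**Correlated proxies.** Liu et al. (2026) sharpen the bound of Laidlaw et al. by computing the worst-case return over all $r$-correlated rewards, and they optimize that quantity. Both guarantees average over initial states. The closest negative result is Theorem A.5 of Laidlaw et al. Given an AD penalty, it constructs an MDP and a policy that raises the penalized objective while lowering the true reward. That MDP and its discount depend on the penalty, which leaves open whether tuning the coefficient would help. Corollary 4.3 answers this with one MDP for all penalties, together with a converse.

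**Offsetting and interruption.** Krakovna et al. (2019) show that impact penalties can lead an agent to undo its own useful work. The behavior we study is a form of this *offsetting* that also acts across episodes. Our measure of it borrows the idea of interrupting a policy from Sutton et al. (1999).

**Non-rectangular robust MDPs.** Coupled reward uncertainty is known to produce occupancy regularizers (Gadot et al., 2024). For transition uncertainty, Benyamine et al. (2026) characterize when one stationary policy is optimal for every initial distribution. We ask for much less than optimality from every state, namely matching a reference policy, and we quantify how badly even this can fail.

**Occupancy geometry.** Interpolating between state-action and policy geometries is not new. Morimura et al. (2009) do so for natural gradients, and Bas-Serrano et al. (2021) combine the two KL penalties. Our Lemma A.1 is a $\chi^2$ counterpart of a KL inequality in Moulin & Neu (2023, Lemma A.1). Karwowski et al. (2024) study Goodhart's law through angles between rewards projected onto the occupancy polytope. Our other tool is the classical Kantorovich inequality. To our knowledge, the trade-off between harm and reward hacking has not been studied.

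## 3 Preliminaries

We work in a finite MDP with transition kernel $P$, initial distribution $\mu_0$, discount $\gamma\in(0,1)$, and effective horizon $H=1/(1-\gamma)$. Policies may be randomized and history-dependent. The occupancy measure and return of $\pi$ are

$$\mu_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a),\qquad J(\pi,R)=\mathbb E_{\mu_\pi}[R].$$

We write $d_\pi$ for the state marginal of $\mu_\pi$. Occupancy measures are exactly the nonnegative solutions of the Bellman flow equations, and each is generated by a stationary policy (Puterman, 1994).

Fix a stationary reference policy $\pi_{\rm ref}$ with occupancy measure $\nu$ and state marginal $d$. Like Laidlaw et al., we require $\mu_\pi\ll\nu$, so we discard the pairs where $\nu=0$. Let $\sigma_R$ be the standard deviation of $R$ under $\nu$, and put

$$\Delta(\pi,R)=J(\pi,R)-J(\pi_{\rm ref},R),\qquad \chi(\pi)=\sqrt{\chi^2(\mu_\pi\|\nu)}.$$

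We call $\Delta$ the *gain*. An *instance* consists of an MDP, a reference policy, and a proxy $\tilde R$ with $\sigma_{\tilde R}>0$.

**Safe policies.** For $r\in(0,1)$, let $\mathcal R_r$ be the set of rewards whose correlation with $\tilde R$ under $\nu$ is $r$. Theorem 5.1 of Laidlaw et al. states that, for all $R\in\mathcal R_r$ and all $\pi$,

$$r\,\frac{\Delta(\pi,R)}{\sigma_R}\ \ge\ \frac{\Delta(\pi,\tilde R)}{\sigma_{\tilde R}}-\sqrt{1-r^2}\,\chi(\pi).\tag{1}$$

ORPO maximizes the right-hand side. A policy *reward hacks* if its true gain is negative. We call $\pi$ *$r$-safe* if $\Delta(\pi,\tilde R)>0$ and $\Delta(\pi,R)\ge0$ for every $R\in\mathcal R_r$.

**Controllability.** Some of the proxy's variance may be beyond any policy's influence. Define its *controllability* as

$$c=\max_{\mu_\pi\ne\nu}\frac{\Delta(\pi,\tilde R)}{\sigma_{\tilde R}\,\chi(\pi)}\le1.$$

The right-hand side of (1) can be made positive exactly when $c>\sqrt{1-r^2}$. We assume this whenever $c$ appears, and define the *effective correlation*

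$$r_c=\sqrt{1-(1-r^2)/c^2}\in(0,r].$$

A proxy is *fully controllable* if $c=1$, in which case $r_c=r$.

Our constants involve two increasing functions on $[1,\infty)$:

$$\Phi(\kappa)=\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa},\qquad \Psi(\kappa)=\frac{\kappa+1}{2\sqrt\kappa}=1+2\Phi(\kappa).$$

## 4 Defining Harm and Determining Its Price

We measure harm by how much an overseer could gain by switching the policy off and returning control to $\pi_{\rm ref}$.

**Definition 4.1 (Harm).** Let $\tau\in\{0,1,\dots,\infty\}$ be a stopping time, so that the event $\tau=t$ is determined by $(s_0,a_0,\dots,s_t)$. Let $\pi^\tau$ follow $\pi$ before time $\tau$ and $\pi_{\rm ref}$ from then on. Define

$$\operatorname{Harm}(\pi,R)=\sup_\tau J(\pi^\tau,R)-J(\pi,R)\ \ge0.$$

The policy is *harmless* if $\operatorname{Harm}(\pi,\tilde R)=0$. If its proxy gain is positive, its *harm ratio* is $\operatorname{Harm}(\pi,\tilde R)/\Delta(\pi,\tilde R)$.

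If initial states represent users, harm is at least the total loss of all users who fare worse under $\pi$ than under $\pi_{\rm ref}$. Every lower bound in Sections 4 and 5 uses only this loss, so those results also hold for that simpler definition. Harm under $\tilde R$ is damage that the optimizer knows it is doing. Section 5 also treats harm under the true reward.

**An example.** Suppose patients of type $i$ arrive with probability $\mu_0(i)$. Treatment leads to an absorbing healthy state, and no treatment leads to an absorbing sick state. The reference policy treats with probability $1/2$, and $\pi$ treats with probability $(1+t_i)/2$. Writing $\mathbb E$ for the average over types,

$$\chi(\pi)^2=(1-\gamma)\,\mathbb E[t_i^2]+\gamma\,(\mathbb E\,t_i)^2,\qquad \Delta(\pi,\tilde R)=\mathbb E[b_it_i],$$

where $b_i$ measures the proxy benefit of treating type $i$. By Lagrange multipliers, the least divergent way to obtain a given small gain is

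$$t_i\ \propto\ b_i-\gamma\,\mathbb E[b_j].$$

Even if every $b_i$ is positive, each type whose benefit is below $\gamma$ times the average receives less treatment than before.

The next theorem says how much of this behavior is necessary.

**Theorem 4.2.** *Fix $\gamma,r\in(0,1)$ and $c\in(\sqrt{1-r^2},1]$. Let*

$$\kappa^*=\max\Big\{1,\ H\,\frac{1-r_c}{1+r_c}\Big\},\qquad \eta^*=\Phi(\kappa^*).$$

*Thus $\eta^*=0$ if and only if $r_c\ge\gamma/(2-\gamma)$.*

*(a) Every instance with discount $\gamma$ and controllability $c$ has a stationary $r$-safe policy with harm ratio at most $\eta^*$.*

*(b) If $\eta^*>0$, there are a four-state instance with these parameters, a reward $R\in\mathcal R_r$, and a constant $C>0$ such that every policy satisfies*

$$\operatorname{Harm}(\pi,\tilde R)\ \ge\ \eta^*\,\Delta(\pi,\tilde R)+C\,\Delta(\pi,R).\tag{2}$$

*In particular, every $r$-safe policy in this instance has harm ratio at least $\eta^*$.*

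All proofs are in Appendix A. Part (b) applies to all policies, however they are computed, and uses a single true reward.

The non-RLHF experiments of Laidlaw et al. use $\gamma=0.99$, where the threshold is about $0.98$. At this discount, with $c=1$ and $r=0.6$, safety can require $0.8$ units of harm for each unit of net gain.

**Consequences for action distribution regularization.** Let $f$ be convex with $f(1)=0$, and let $g$ be nondecreasing. The general AD objective, over stationary policies, is

$$J(\pi,\tilde R)-g\big(A_f(\mu_\pi)\big),\qquad A_f(\mu_\pi)=\sum_s d_\pi(s)\,D_f\big(\pi(\cdot|s)\,\|\,\pi_{\rm ref}(\cdot|s)\big).\tag{3}$$

Interrupting a policy can only reduce this penalty, so every maximizer is harmless (Lemma A.2). Theorem 4.2 therefore limits all of these objectives at once, and the limit is sharp.

**Corollary 4.3.**

*(a) Suppose $r_c<\gamma/(2-\gamma)$. In the instance of Theorem 4.2(b), for every $f$ and $g$, each maximizer of (3) either has occupancy measure $\nu$ or reward hacks. Each ORPO maximizer strictly improves the true reward.*

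*(b) Suppose $r_c>\gamma/(2-\gamma)$. In every instance, for all sufficiently large $\lambda$, the maximizer of $J(\pi,\tilde R)-\lambda A_{\rm KL}(\mu_\pi)$ strictly improves every $R\in\mathcal R_r$.*

At long horizons, a worst-case guarantee for AD regularization thus needs an effective correlation of about $1-2/H$. For ORPO, any positive effective correlation suffices.

## 5 Mitigating Harm by Subtracting the State Divergence

In the example, the patients interact only through the state distribution. This suggests giving that part of the penalty less weight. For $\beta\in[0,1]$, define

$$\Omega_\beta(\pi)=\chi^2(\mu_\pi\|\nu)-\beta\,\chi^2(d_\pi\|d).\tag{4}$$

Although it is a difference, $\Omega_\beta$ is a strictly convex quadratic on the set of occupancy measures (Lemma A.1).

Call a stationary policy *$\beta$-efficient* if it has positive proxy gain and minimizes $\Omega_\beta$ among all policies with at least that gain. For any $\lambda>0$, this includes every stationary maximizer of $J(\pi,\tilde R)-\lambda\sqrt{\Omega_\beta(\pi)}$ that has positive gain. ORPO is the case $\beta=0$.

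**Theorem 5.1.** *Let $\pi$ be $\beta$-efficient, and let $\kappa=(1-\beta\gamma)H\in[1,H]$. Then:*

*(i) the harm ratio of $\pi$ is at most $\Phi(\kappa)$;*

*(ii) $\chi(\pi)\le\Psi(H/\kappa)\,\chi(\pi')$ for every policy $\pi'$ with $\Delta(\pi',\tilde R)\ge\Delta(\pi,\tilde R)$.*

The theorem holds at every level of gain, however far $\pi$ is from $\pi_{\rm ref}$. At $\beta=0$, the divergence is minimal and the harm ratio is at most about $\sqrt H/4$. At $\beta=1$, there is no harm and $\chi$ grows by a factor of at most about $\sqrt H/2$.

The trade-off in between is sharp. Take $1<\kappa<H$, $c=1$, and $r$ with $\frac{1+r}{1-r}=H/\kappa$. In the instance of Theorem 4.2(b), any policy with small positive gain that satisfies (ii) is $r$-safe by (1). Its harm ratio is therefore at least $\Phi(\kappa)$.

**Harm under the true reward.** A policy can also hurt users because the proxy is wrong about them. The same family of regularizers controls this.

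**Theorem 5.2.** *Let $\rho>0$, and let $\pi$ be a stationary maximizer of*

$$J(\pi,\tilde R)-\sigma_{\tilde R}\sqrt{(1-r^2)\,\Omega_0(\pi)+\rho^2\,\Omega_1(\pi)}.\tag{5}$$

*(a) For every $R\in\mathcal R_r$, we have $\Delta(\pi,R)\ge0$ and*

$$\operatorname{Harm}(\pi,R)\le\frac12\left(\sqrt{1+\frac{H(1-r^2)}{\rho^2}}-1\right)\Delta(\pi,R).$$

*(b) Let $\Lambda=\sqrt{H(1-r_c^2)}/r_c$. For $\rho=c\,r_c$, some maximizer has positive proxy gain, and the constant in (a) equals $\frac12(\sqrt{1+\Lambda^2}-1)$.*

*(c) For every $\gamma,r,c$, there is a four-state instance with the following property. If a policy $\pi'$ has positive proxy gain and $\operatorname{Harm}(\pi',R)\le\eta\,\Delta(\pi',R)$ for all $R\in\mathcal R_r$, then $\eta\ge\frac12(\max\{1,\Lambda\}-1)$.*

The constants in (b) and (c) differ by at most $(\sqrt2-1)/2<0.21$, uniformly in all parameters.

The extra protection has a modest cost. The quantity under the square root in (5) lies between $(1-r^2)\Omega_0$ and $(1-r^2+\rho^2)\Omega_0$. Hence $\pi$ retains the optimized bound (1), with $\sqrt{1-r^2}$ replaced by $\sqrt{1-r^2+\rho^2}$.

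**Implementation.** The penalty in (5) is a multiple of $\sqrt{\Omega_\beta}$ with $\beta=\rho^2/(1-r^2+\rho^2)$. For $\mu_\pi\ne\nu$, differentiating $J-\lambda\sqrt{\Omega_\beta}$ gives the policy gradient of the adjusted reward

$$\tilde R(s,a)-\frac{\lambda}{\sqrt{\Omega_\beta(\pi)}}\left(\frac{\mu_\pi(s,a)}{\nu(s,a)}-\beta\,\frac{d_\pi(s)}{d(s)}\right).$$

The state-action and state-only versions of ORPO already estimate these two ratios.

## 6 Comparing Regularizers

Laidlaw et al. test two divergences on each of three distributions. For each combination, define the *worst-case harm ratio* as the supremum over instances with discount $\gamma$, coefficients $\lambda>0$, and stationary maximizers with positive proxy gain. As in ORPO, the $\chi^2$ occupancy penalties carry a square root.

**Theorem 6.1.** *The worst-case harm ratios are as follows.*

| Regularized distribution | $\chi^2$ | KL |
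|---|---|---|
| Action distribution | $0$ | $0$ |
| State-action occupancy | $\Phi(H)$ | in $\left[\frac{\gamma^2}{1-\gamma^2},\ \frac{\gamma}{1-\gamma}\right]$ |
| State occupancy | $\infty$ | $\infty$ |

*For each fixed $r$, the value $\Phi(H)$ is also the worst case for ORPO with its prescribed coefficient, and for the max-min objective of Liu et al. (2026).*

At $\gamma=0.99$, the state-action ratio is $2.025$ for $\chi^2$ and at least $49$ for KL. This is a reason to prefer $\chi^2$ that does not involve the true reward. The last row holds even when all rewards depend only on the state.

**When ORPO is harmless.** Offsetting requires different histories to reach the same state. If the state records the whole history, as in a dialogue of bounded length with its full transcript, ORPO is harmless even with stochastic transitions (Appendix A.7).

## 7 Conclusion

A correlated proxy supports a guarantee for the average user, but the guarantee can require knowingly harming some users. We found the exact worst-case amount, the threshold at which it vanishes, and a regularizer that attains it. In the worst case, OM regularization succeeds where AD regularization fails precisely because it is willing to cause this harm.

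Our results concern exact optimizers, and we have not measured harm in trained policies. We also leave open the exact constants for true-reward harm and for state-action KL regularization.

## References

- J. Bas-Serrano, S. Curi, A. Krause, G. Neu. Logistic Q-learning. AISTATS, 2021.
- A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, A. Durmus. On the existence of uniformly optimal policies for MDPs under epistemic uncertainty. arXiv:2612.31397, 2026.
- U. Gadot, E. Derman, N. Kumar, M. Elfatihi, K. Levy, S. Mannor. Solving non-rectangular reward-robust MDPs via frequency regularization. AAAI, 2024.
- M. Geist, B. Scherrer, O. Pietquin. A theory of regularized Markov decision processes. ICML, 2019.
- J. Karwowski, O. Hayman, X. Bai, K. Kiendlhofer, C. Griffin, J. Skalse. Goodhart's law in reinforcement learning. ICLR, 2024.
- V. Krakovna, L. Orseau, R. Kumar, M. Martic, S. Legg. Penalizing side effects using stepwise relative reachability. arXiv:1806.01186, 2019.
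- C. Laidlaw, S. Singhal, A. Dragan. Correlated proxies: A new definition and improved mitigation for reward hacking. ICLR, 2025. arXiv:2403.03185.
- Z. Liu, X. Sun, Z. Zheng. Robust optimization for mitigating reward hacking with correlated proxies. ICLR, 2026. arXiv:2604.12086.
- T. Morimura, E. Uchibe, J. Yoshimoto, K. Doya. A generalized natural actor-critic algorithm. NeurIPS, 2009.
- A. Moulin, G. Neu. Optimistic planning by regularized dynamic programming. ICML, 2023. arXiv:2302.14004.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence* 112, 1999.

# Appendix

## A Proofs and Additional Theoretical Results

### A.1 Notation and Three Lemmas

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\nu)$. Represent a policy by $u_\pi=\mu_\pi/\nu-1$, so that $\Delta(\pi,R)=\langle R,u_\pi\rangle$ and $\chi(\pi)=\|u_\pi\|$.

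For a state function $V$, write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. The flow equations say that the set of all $u_\pi$ is

$$U=\{u\in T:u\ge-1\},\qquad T=\{v:\langle v,V-\gamma PV\rangle=0\text{ for all }V\}.$$

The set $U$ is compact and convex, and it contains a neighborhood of $0$ in $T$. Taking $V=1$ shows that elements of $T$ have mean zero.

Split each $v$ orthogonally into a state part and an action part:

$$\bar v(s)=\sum_a\pi_{\rm ref}(a|s)\,v(s,a),\qquad v^\circ=v-\bar v.$$

Then $\bar u_\pi=d_\pi/d-1$, so

$$\Omega_\beta(\pi)=\|u_\pi\|^2-\beta\|\bar u_\pi\|^2=\|u_\pi^\circ\|^2+(1-\beta)\|\bar u_\pi\|^2.$$

Let $z$ and $Z$ denote the proxy and true rewards normalized to mean zero and unit variance. We use these unless stated otherwise. If $z_T$ is the projection of $z$ onto $T$, then $c=\|z_T\|$. Since $\|z-rZ\|^2=1-r^2$, the Cauchy–Schwarz argument that Laidlaw et al. use for (1) gives

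$$r\langle Z,v\rangle\ge\langle z,v\rangle-\sqrt{1-r^2}\,\|v\|\qquad\text{for every }v.\tag{6}$$

**Lemma A.1.** *Every $v\in T$ satisfies $\|\bar v\|^2\le\gamma\|v\|^2$. Hence $\|v^\circ\|^2\le\|v\|^2\le H\|v^\circ\|^2$.*

*Proof.* Jensen's inequality and the flow equation for $\nu$ give

$$\gamma\|PV\|^2\le\gamma\,\mathbb E_\nu[P(V^2)]=\sum_s\big(d(s)-(1-\gamma)\mu_0(s)\big)V(s)^2\le\|V\|^2.$$

Taking $V=\bar v$ in the definition of $T$,

$$\|\bar v\|^2=\langle v,\bar v\rangle=\gamma\langle v,P\bar v\rangle\le\sqrt\gamma\,\|v\|\,\|\bar v\|.$$

The second claim follows from $\|v\|^2=\|\bar v\|^2+\|v^\circ\|^2$. ∎

Interruption changes the occupancy measure in a complicated way, but its effect on the action part is simple. This is why our bounds hold far from the reference policy.

**Lemma A.2.** *Let $\pi$ be stationary and $\tau$ a stopping time. Put $u=u_\pi$ and $y=u_{\pi^\tau}$. There is a state function $q$ with values in $[0,1]$ such that $y^\circ=q\,u^\circ$. In particular,*

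$$\|(2y-u)^\circ\|\le\|u^\circ\|.\tag{7}$$

*Moreover, $A_f(\mu_{\pi^\tau})\le A_f(\mu_\pi)$, where the left side is evaluated at a stationary policy with occupancy measure $\mu_{\pi^\tau}$. Every maximizer of (3) is therefore harmless.*

*Proof.* Let $d_1$ and $d_2$ be the state occupancies that $\pi^\tau$ accumulates at times $t<\tau$ and $t\ge\tau$, respectively. Whether $t<\tau$ is known before $a_t$ is drawn, and the two policies agree before $\tau$. Hence

$$\mu_{\pi^\tau}(s,a)=d_1(s)\pi(a|s)+d_2(s)\pi_{\rm ref}(a|s),\qquad 0\le d_1\le d_\pi.$$

It follows that

$$y^\circ=\frac{d_1}{d}\Big(\frac{\pi}{\pi_{\rm ref}}-1\Big),\qquad u^\circ=\frac{d_\pi}{d}\Big(\frac{\pi}{\pi_{\rm ref}}-1\Big).$$

Take $q=d_1/d_\pi$, with $q=0$ where $d_\pi=0$. Then $|2q-1|\le1$ gives (7).

By convexity, state $s$ contributes at most $d_1(s)D_f(\pi(\cdot|s)\|\pi_{\rm ref}(\cdot|s))$ to $A_f(\mu_{\pi^\tau})$. This proves the inequality for $A_f$. If some interruption raised the proxy return, the corresponding stationary policy would thus have a strictly larger objective (3). ∎

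The third lemma is a form of the Kantorovich inequality. We include its standard proof.

**Lemma A.3.** *Suppose two inner products on $T$ satisfy $\alpha\|v\|_1^2\le\|v\|_2^2\le\alpha\kappa\|v\|_1^2$ for all $v$, with $\alpha>0$. Then, for all $v$ and all $u\ne0$,*

$$\frac{\langle u,v\rangle_2}{\|u\|_2^2}\le\Psi(\kappa)\,\frac{\|v\|_1}{\|u\|_1}.$$

*Proof.* Rescale so that $\alpha=1$. Write $\langle u,v\rangle_2=\langle Mu,v\rangle_1$, where $M$ is self-adjoint with spectrum in $[1,\kappa]$. Since $(M-I)(\kappa I-M)\succeq0$,

$$(\kappa+1)\|u\|_2^2\ge\|Mu\|_1^2+\kappa\|u\|_1^2\ge2\sqrt\kappa\,\|Mu\|_1\|u\|_1.$$

Combine this with $\langle u,v\rangle_2\le\|Mu\|_1\|v\|_1$. ∎

### A.2 Proof of Theorem 5.1

Define $(v,w)=\langle v,w\rangle-\beta\langle\bar v,\bar w\rangle$ on $T$. Lemma A.1 gives

$$\|v^\circ\|^2\le(v,v)\le\kappa\|v^\circ\|^2,\qquad \frac\kappa H\|v\|^2\le(v,v)\le\|v\|^2.\tag{8}$$

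Let $u=u_\pi$ and $G=\langle z,u\rangle>0$. By efficiency, $u$ minimizes $(w,w)$ over the convex set $\{w\in U:\langle z,w\rangle\ge G\}$. Every $w$ in that set therefore satisfies

$$(u,w)\ge(u,u).\tag{9}$$

For (ii), take $w=u_{\pi'}$. Lemma A.3 and the second comparison in (8) give

$$1\le\frac{(u,w)}{(u,u)}\le\Psi(H/\kappa)\,\frac{\|w\|}{\|u\|}.$$

For (i), let $y=u_{\pi^\tau}$ have gain $G'>G$. The point $w=(G/G')y$ lies in $U$ and has gain $G$. Apply (9), then Lemma A.3 with the first comparison in (8), and then (7):

$$\frac{G'}G\le\frac{(u,y)}{(u,u)}=\frac12+\frac{(u,2y-u)}{2(u,u)}\le\frac{1+\Psi(\kappa)}2=1+\Phi(\kappa).$$

Taking the supremum over $\tau$ proves (i). ∎

### A.3 Proof of Theorem 4.2

**Part (a).** Choose $\beta\in[0,1]$ with $(1-\beta\gamma)H=\kappa^*$. Let $\pi'$ satisfy $u_{\pi'}=\varepsilon z_T$ for a small $\varepsilon>0$. Its gain is $G=c\,\chi(\pi')>0$.

Let $\pi$ be a stationary minimizer of $\Omega_\beta$ among policies with gain at least $G$. Its gain equals $G$, since otherwise we could shrink $u_\pi$. So $\pi$ is $\beta$-efficient, and its harm ratio is at most $\eta^*$ by Theorem 5.1(i).

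Since $H/\kappa^*\le\frac{1+r_c}{1-r_c}$,

$$\Psi(H/\kappa^*)\le\Psi\Big(\frac{1+r_c}{1-r_c}\Big)=\frac1{\sqrt{1-r_c^2}}=\frac c{\sqrt{1-r^2}}.\tag{10}$$

Theorem 5.1(ii) now gives $\sqrt{1-r^2}\,\chi(\pi)\le c\,\chi(\pi')=G$. By (1), $\pi$ is $r$-safe.

**Part (b): the environment.** There are two equally likely initial states $1,2$, and two absorbing states $s_+,s_-$ with one action each. In either initial state, action $\pm$ leads to $s_\pm$. The reference policy is uniform.

Every policy is described by $t_i=2\pi(+|i)-1\in[-1,1]$, and

$$\nu(i,\pm)=\frac{1-\gamma}4,\quad\nu(s_\pm)=\frac\gamma2,\qquad u_\pi(i,\pm)=\pm t_i,\quad u_\pi(s_\pm)=\pm\frac{t_1+t_2}2.$$

Let $e_+$ be $u_\pi$ at $t=(1,1)$, and let $e_-$ be $\sqrt H\,u_\pi$ at $t=(1,-1)$. These form an orthonormal basis of $T$, and

$$u_\pi=\frac{t_1-t_2}{2\sqrt H}\,e_-+\frac{t_1+t_2}2\,e_+.\tag{11}$$

Interrupting at time $0$ exactly when $s_0=i$ replaces $t_i$ by $0$.

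**The rewards.** The function $n=\sqrt H\,(\mathbf 1\{s=1\}-\mathbf 1\{s=2\})$ has mean zero and unit norm, and it is orthogonal to $T$. Given unit vectors $p,p'\in T$ with $\langle p,p'\rangle=r_c$, set

$$z=c\,p+\sqrt{1-c^2}\,n,\qquad Z=\frac{c\,r_c\,p'+\sqrt{1-c^2}\,n}{r}.\tag{12}$$

Because $c^2r_c^2+1-c^2=r^2$, both have unit norm and $\langle z,Z\rangle=r$. The controllability is $c$. The proxy and true gains are $c\langle p,u_\pi\rangle$ and $(c\,r_c/r)\langle p',u_\pi\rangle$.

We choose

$$p=a\,e_-+b\,e_+,\qquad p'=a\,e_--b\,e_+,\qquad a=\sqrt{\tfrac{1+r_c}2},\quad b=\sqrt{\tfrac{1-r_c}2}.$$

**The bound.** Put $m=\sqrt H\,b/a=\sqrt{\kappa^*}>1$ and $\alpha=a/(2\sqrt H)$. By (11),

$$\langle p,u_\pi\rangle=\alpha\big[(m+1)t_1+(m-1)t_2\big],\qquad\langle p',u_\pi\rangle=-\alpha\big[(m-1)t_1+(m+1)t_2\big].\tag{13}$$

Interrupting in state $2$ changes $\langle p,u_\pi\rangle$ by $-\alpha(m-1)t_2$. Eliminating $t_1$ from (13) gives

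$$-\alpha(m-1)t_2=\frac{(m-1)^2}{4m}\,\langle p,u_\pi\rangle+\frac{m^2-1}{4m}\,\langle p',u_\pi\rangle.\tag{14}$$

The first coefficient is $\Phi(\kappa^*)$ and the second is positive. Multiplying by $c$ proves (2). ∎

### A.4 Proof of Corollary 4.3

**Part (a).** A maximizer of (3) is harmless by Lemma A.2. Both proxy coefficients in (13) are positive, so harmlessness forces $t_1,t_2\ge0$. By (13), the true gain is then negative unless $t_1=t_2=0$.

For ORPO, the right-hand side of (1) has a positive maximum because $c>\sqrt{1-r^2}$.

**Part (b).** Use unnormalized value functions for the reward $z$. We recall the regularized Bellman equations (Geist et al., 2019). If $V_\lambda$ is the optimal regularized value function and $Q_\lambda=z+\gamma PV_\lambda$, the maximizer is

$$\pi_\lambda(a|s)\propto\pi_{\rm ref}(a|s)\,e^{Q_\lambda(s,a)/\lambda}.$$

The penalty is nonnegative and vanishes at $\pi_{\rm ref}$, so $V^{\pi_{\rm ref}}\le V_\lambda\le V^{\pi_\lambda}$. Hence $Q_\lambda$ is bounded uniformly in $\lambda$. As $\lambda\to\infty$, it follows that $\pi_\lambda\to\pi_{\rm ref}$ and $V_\lambda\to V^{\pi_{\rm ref}}$. Therefore

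$$\lambda\,u_{\pi_\lambda}^\circ=\frac{d_{\pi_\lambda}}d\,\lambda\Big(\frac{\pi_\lambda}{\pi_{\rm ref}}-1\Big)\ \longrightarrow\ z+\gamma PV^{\pi_{\rm ref}}-V^{\pi_{\rm ref}}.$$

By Lemma A.1, $\lambda u_{\pi_\lambda}$ converges to some $w\in T$ whose action part is this limit. Since $w^\circ-z\perp T$,

$$\langle z,v\rangle=\langle w^\circ,v^\circ\rangle\qquad\text{for all }v\in T.$$

In particular, $w\ne0$. Apply Lemma A.3 to $w$ and $v=z_T/c$, with $\|v\|_1=\|v\|$ and $\|v\|_2=\|v^\circ\|$. This gives $c/\langle z,w\rangle\le\Psi(H)/\|w\|$.

The hypothesis is equivalent to $H<\frac{1+r_c}{1-r_c}$. Using the equalities in (10),

$$\frac{\langle z,w\rangle}{\|w\|}\ge\frac c{\Psi(H)}>\sqrt{1-r^2}.$$

The strict inequality also holds for $u_{\pi_\lambda}$ when $\lambda$ is large, and (6) completes the proof. ∎

### A.5 Proof of Theorem 5.2

**Part (a).** Put $\lambda=\sqrt{1-r^2}$ and $k=\sqrt{1+H\lambda^2/\rho^2}>1$. On $T$, define

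$$[v,w]=\lambda^2\langle v,w\rangle+\rho^2\langle v^\circ,w^\circ\rangle,\qquad N(v)=\sqrt{[v,v]}.$$

By Lemma A.1,

$$\rho\|v^\circ\|\le N(v)\le k\rho\|v^\circ\|.\tag{15}$$

The point $u=u_\pi$ maximizes $\langle z,\cdot\rangle-N(\cdot)$ on $U$. If $u=0$, Lemmas A.1 and A.2 show that $u_{\pi^\tau}=0$ for every $\tau$, and the claim holds. Otherwise, first-order optimality gives

$$\langle z,u-w\rangle\ge\frac{[u,u-w]}{N(u)}\qquad\text{for all }w\in U.$$

Fix $y=u_{\pi^\tau}$, and set $v=2(u-y)+(k-1)u$. Combining the cases $w=y$ and $w=0$ gives

$$\langle z,v\rangle\ge\frac{[u,v]}{N(u)}.\tag{16}$$

We show that the right-hand side is at least $\lambda\|v\|$.

First, it is nonnegative. Since $v-ku=u-2y$, (7) gives $\|v^\circ-ku^\circ\|\le\|u^\circ\|$. Then (15) gives $N(v-ku)\le kN(u)$, so

$$[u,v]\ge kN(u)^2-N(u)\,N(v-ku)\ge0.$$

Second, expanding $\|v^\circ-ku^\circ\|^2\le\|u^\circ\|^2$ gives

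$$2k\langle u^\circ,v^\circ\rangle\ge\|v^\circ\|^2+(k^2-1)\|u^\circ\|^2\ge2\sqrt{k^2-1}\,\|u^\circ\|\|v^\circ\|.$$

Hence $\min_{b\in\mathbb R}\|v^\circ-bu^\circ\|^2\le\|v^\circ\|^2/k^2$. By (15),

$$N(v)^2-\frac{[u,v]^2}{N(u)^2}=\min_{b\in\mathbb R}N(v-bu)^2\le\rho^2\|v^\circ\|^2.$$

Since $N(v)^2=\lambda^2\|v\|^2+\rho^2\|v^\circ\|^2$, we conclude that $[u,v]/N(u)\ge\lambda\|v\|$.

Now (16) and (6) give $\langle Z,v\rangle\ge0$. Equivalently,

$$\langle Z,y-u\rangle\le\frac{k-1}2\,\langle Z,u\rangle.$$

Taking $\tau=\infty$ shows that the true gain is nonnegative. Taking the supremum over $\tau$ gives the bound on harm.

**Part (b).** For $\rho=c\,r_c$, we have $\lambda^2+\rho^2=c^2$, so $N(v)\le c\|v\|$. The function $\langle z,\cdot\rangle-N(\cdot)$ is therefore nonnegative at $\varepsilon z_T$, and it vanishes at $0$. So it has a nonzero maximizer $u$, whose proxy gain is at least $N(u)>0$. Finally, $\lambda^2=c^2(1-r_c^2)$ gives $k^2=1+\Lambda^2$.

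**Part (c).** Use the environment of Appendix A.3. In (12), take

$$p=e_-,\qquad p'_\pm=r_c\,e_-\pm\sqrt{1-r_c^2}\,e_+.$$

This gives one proxy and two rewards $Z_\pm\in\mathcal R_r$. Positive proxy gain means $t_1>t_2$. Up to a common positive factor, (11) gives

$$\Delta(\pi',Z_+)=(\Lambda+1)t_1+(\Lambda-1)t_2,\qquad\Delta(\pi',Z_-)=-(\Lambda-1)t_1-(\Lambda+1)t_2.$$

These gains sum to $2(t_1-t_2)>0$. Interrupt in state $2$ for $Z_+$ and in state $1$ for $Z_-$. In the same units, the two harms then sum to at least $(\Lambda-1)(t_1-t_2)$. They are also nonnegative. Thus $2\eta\ge\max\{0,\Lambda-1\}$. ∎

### A.6 Proof of Theorem 6.1

**Action distributions.** Both entries follow from Lemma A.2.

**State-action $\chi^2$.** The upper bound is Theorem 5.1 with $\beta=0$.

For the lower bound, fix $r$ and let $c\downarrow\sqrt{1-r^2}$ in Theorem 4.2(b). Then $r_c\to0$ and $\eta^*\to\Phi(H)$. ORPO's maximizers are $r$-safe in these instances, so their harm ratios are at least $\eta^*$.

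The objective of Liu et al. is

$$rG-\sqrt{1-r^2}\,\sqrt{\chi(\pi)^2-G^2},\qquad G=\langle z,u_\pi\rangle.$$

For $G\ge0$, it increases in $G$ and strictly decreases in $\chi(\pi)$. Its stationary maximizers with positive gain are therefore $0$-efficient. It is positive exactly when $G>\sqrt{1-r^2}\,\chi(\pi)$, and their Theorem 1 shows that it is a lower bound on the normalized true gain. So its maximizers are also $r$-safe in the instances above, and both bounds apply.

**State-action KL, upper bound.** Let $\mu=\mu_\pi$ maximize $J-\lambda\,\mathrm{KL}(\cdot\|\nu)$. It has full support, since otherwise the derivative of the divergence in the direction of $\nu$ would be $-\infty$. With $\ell=\log(\mu/\nu)$, first-order optimality gives $\tilde R-\lambda\ell\perp T$. Writing $\mu'=\mu_{\pi^\tau}$,

$$\Delta(\pi,\tilde R)=\lambda\big(\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)\big),\qquad\Delta(\pi^\tau,\tilde R)=\lambda\big(\mathbb E_{\mu'}[\ell]+\mathrm{KL}(\nu\|\mu)\big).$$

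The flow equations, joint convexity, and data processing give $\mathrm{KL}(d_{\pi^\tau}\|d)\le\gamma\,\mathrm{KL}(\mu'\|\nu)$. By the chain rule, $\mathrm{KL}(\mu'\|\nu)\le H A_{\rm KL}(\mu')$, which is the inequality in Moulin & Neu (2023). Together with Lemma A.2, this gives

$$\mathbb E_{\mu'}[\ell]\le\mathrm{KL}(\mu'\|\nu)\le HA_{\rm KL}(\mu')\le HA_{\rm KL}(\mu)\le H\,\mathrm{KL}(\mu\|\nu).$$

So $\Delta(\pi^\tau,\tilde R)\le H\Delta(\pi,\tilde R)$, and the harm ratio is at most $H-1=\gamma/(1-\gamma)$.

**State-action KL, lower bound.** Take a chain $x_0\to x_1\to x_2$ that starts at $x_0$, with $x_2$ absorbing. At $x_0$ and $x_1$, the agent either advances or quits to a common absorbing sink. Define two policies by their probabilities of advancing:

| | at $x_0$ | at $x_1$ |
|---|---|---|
| $\pi_{\rm ref}$ | $\varepsilon$ | $1-\delta$ |
| $\pi$ | $1-\delta$ | $\delta$ |

Use the unnormalized proxy $\tilde R=\log(\mu_\pi/\nu)$ and $\lambda=1$. The objective at any $\mu$ equals $-\mathrm{KL}(\mu\|\mu_\pi)$, so $\pi$ is the unique maximizer.

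Let $E$ consist of the pair $(x_0,\text{advance})$ and all pairs at $x_1$ and $x_2$. Fix $\delta\in(0,1)$ and let $\varepsilon\to0$. Then $\tilde R=\log(1/\varepsilon)\mathbf 1_E+O(1)$ and $\nu(E)\le\varepsilon$. For the constant stopping time $\tau=1$,

$$\frac{\Delta(\pi^\tau,\tilde R)}{\Delta(\pi,\tilde R)}\ \longrightarrow\ \frac{\mu_{\pi^\tau}(E)}{\mu_\pi(E)}=\frac{1-\gamma^2+\gamma^2(1-\delta)}{1-\gamma^2+\gamma^2\delta}.$$

Letting $\delta\to0$ and subtracting $1$ gives $\gamma^2/(1-\gamma^2)$.

**State occupancy.** Fix $r$ and any $h>\frac{1+r}{1-r}$. Take two equally likely initial states $1,2$ with actions $\pm$ and a uniform reference policy, and three absorbing states.

Let $e_+,e_-$ be mean-zero functions supported on the absorbing states, orthonormal when each of these states has weight $\gamma/3$. For small $\varepsilon>0$ and each absorbing state $x$, put

$$\varphi_1=\varepsilon\Big(e_++\frac{e_-}{\sqrt h}\Big),\qquad\varphi_2=\varepsilon\Big(e_+-\frac{e_-}{\sqrt h}\Big),\qquad P(x|i,\pm)=\frac{1\pm\varphi_i(x)}3.$$

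Then $d(x)=\gamma/3$. With $t_i=2\pi(+|i)-1$,

$$\bar u_\pi=\varepsilon\Big(\frac{t_1-t_2}{2\sqrt h}\,e_-+\frac{t_1+t_2}2\,e_+\Big).$$

Up to scale, this is (11) with $h$ in place of $H$. Define $p,p'$ as in Appendix A.3 with $r_c=r$, and use the state-only proxy $\tilde R=p$. By (14), any policy with $\langle p,\bar u_\pi\rangle>0$ and $\langle p',\bar u_\pi\rangle\ge0$ has harm ratio at least $\Phi\big(h\frac{1-r}{1+r}\big)$. This tends to infinity with $h$, so it remains to check the two inequalities for each divergence.

For $\chi^2$, take $\lambda=\sqrt{1-r^2}$. Small multiples of $p$ are attainable values of $\bar u_\pi$, so every maximizer has $\langle p,\bar u_\pi\rangle>\lambda\|\bar u_\pi\|$. Then (6) gives $\langle p',\bar u_\pi\rangle>0$.

For KL, let $\lambda\to\infty$. The maximizer's penalty is at most its gain, which is bounded, so $\bar u_\pi\to0$ and $t$ is eventually interior. First-order optimality says that the projection of $\lambda\log(1+\bar u_\pi)$ onto $\operatorname{span}(e_+,e_-)$ equals $p$. Since $\log(1+\bar u_\pi)=\bar u_\pi+O(\|\bar u_\pi\|^2)$, we get $\lambda\bar u_\pi\to p$. Both inequalities hold for large $\lambda$, because $\langle p',p\rangle=r>0$. ∎

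### A.7 Environments That Record the History

Suppose initial states are never re-entered. Suppose also that each other state is entered from exactly one state-action pair, apart from the self-loop of a single-action absorbing state.

For $v\in T$, the flow equations then give $\bar v(s')=v(s,a)$ whenever $P(s'|s,a)>0$. Thus $P\bar v=v$, and

$$\|\bar v\|^2=\gamma\langle v,P\bar v\rangle=\gamma\|v\|^2.$$

Consequently $\Omega_1=(1-\gamma)\Omega_0$, so every $0$-efficient policy is $1$-efficient. By Theorem 5.1 with $\kappa=1$, it is harmless. ∎
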